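# Lower Bounds for Nonlocal Gradients in Black-box Optimization with Band-Limited Ripples

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional Gaussian smoothing (DGS) replaces the Monte Carlo (MC) sampling of evolution strategies by one-dimensional Gauss–Hermite quadrature. We ask whether this, or any other method, can remove small-scale oscillations more cheaply than MC. The task is to minimize a well-conditioned convex function on $\mathbb R^d$, with $d$ large, to accuracy $\delta$. Its values are corrupted by a fixed *ripple* of amplitude $a$, whose frequencies lie in the shell $\sqrt d/\ell\le\|\omega\|\le4\sqrt d/\ell$. Suppose that $Cd\ell^2\le\delta\le ca$, that $(ad/\delta)^2\le2^{d/3}$, and that the minimizer is within $\sqrt a$ of the origin. If amplitude is measured in local root mean square, we prove that the optimal number of evaluations over all adaptive randomized algorithms is $\Theta((ad/\delta)^2)$, which the standard MC evolution strategy attains. Every deterministic algorithm needs more than $2^{d/3}$ evaluations, even if the ripple is uniformly bounded by $a$. Thus the logarithmic cost that DGS achieves on ripples aligned with its directions cannot be extended to all ripples.

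## 1 Introduction

Evolution strategies (ES) minimize a black-box loss by following an estimate of the gradient of its Gaussian smoothing (GS) [3, 4]. Smoothing suppresses small-scale oscillations and exposes the global structure of the landscape. Its drawback is cost, because the GS gradient is a $d$-dimensional integral and its MC estimator converges slowly.

Zhang, Tran, Lu and Zhang [1] proposed to smooth along $d$ orthogonal lines instead, and to compute each line integral by Gauss–Hermite (GH) quadrature. Their DGS-ES method aims to combine a large smoothing radius with exponentially accurate estimation. Their analysis gives a budget of order $d\log(d/\eta^2)$ evaluations for gradient accuracy $\eta$, against a power of $1/\eta$ for MC. That analysis concerns small radii, and they leave the nonlocal regime for later study.

In this work, we determine how far the logarithmic budget extends to the nonlocal regime. We use a model that appears very favorable to quadrature. The loss is a strongly convex function plus a deterministic ripple, and evaluations are exact. The ripple is an entire function with no low frequencies, and its wavelengths are known within a factor of four. In one dimension, logarithmically many GH nodes remove such a ripple. We show that in high dimension it costs as much as independent random noise does.

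**Summary of contributions.** We prove three results, for large $d$ and in the parameter ranges stated in §3 and §4.

1. Every randomized algorithm needs $\min\{c(ad/\delta)^2,2^{d/3}\}$ evaluations on ripples of root-mean-square amplitude $a$. Standard ES matches the first term.
2. With at most $2^{d/3}$ evaluations, every deterministic algorithm has error at least $ca$ on some ripple bounded by $a$. For sufficiently short wavelengths the bound rises to $cad/\log(2N)$ after $N$ evaluations. DGS-ES with only two nodes per direction is then optimal among deterministic methods, up to the logarithm.
3. Both bounds follow from an interpolation lemma. On any set of at most $2^{d/3}$ points, however clustered, a ripple of bounded size can exactly reproduce a constant or a slow wave.

**Related works.** Three lines of work are closest to ours.

(1) *Nonlocal convergence of DGS.* Tran, Du and Zhang [2] introduced the model of a strongly convex function plus wave-like noise. They proved linear convergence to a neighborhood determined by the wavelength, assuming that the cross sections of the noise along the DGS directions are periodic or of high frequency. Our Proposition 2(b) is a variant of their result. Our lower bounds show that no algorithm achieves a comparable cost under the rotation-invariant form of the frequency assumption.

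(2) *Noisy derivative-free optimization.* For independent noise, the error rate $d/\sqrt N$ is optimal on smooth strongly convex functions [5]; see also [6]. Our family of separable losses and its testing argument follow Shamir [5]. Lower bounds for arbitrary bounded noise, based on hiding a random direction, appear in [7]. These results do not apply to ripples, whose values are strongly dependent and whose derivatives are revealed by nearby queries.

(3) *Intractability of quadrature.* Sloan and Woźniakowski [8] and Vybíral [9] proved exponential lower bounds for integrating trigonometric polynomials of degree one in each variable; see [10] for extensions. Our construction starts from the dual form of Vybíral's inequality for Schur products. The new step removes an entire ball of low frequencies while controlling both a uniform norm and a Hilbert norm. This allows us to treat adaptive randomized optimization.

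## 2 Black-box optimization with ripples

Throughout, $c$ and $C$ are positive absolute constants, and $d$ exceeds an absolute constant. We write $\|\cdot\|$ for Euclidean and operator norms, and $F_\sigma(x)=\mathbb E\,F(x+\sigma u)$ with $u\sim\mathcal N(0,I_d)$.

As in [2], we wish to minimize $\phi$ but can evaluate only
$$F=\phi+\epsilon .$$
The function $\phi$ belongs to the class $\mathcal F$ of functions for which $\phi(x)-\frac12\|x\|^2$ has a $\frac12$-Lipschitz gradient. These functions are strongly convex with condition number at most $3$. If $x^*$ is the minimizer, then
$$\tfrac13\|\nabla\phi(x)\|^2\le\phi(x)-\phi(x^*)\le\tfrac34\|x-x^*\|^2,\qquad \|x-\nabla\phi(x)-x^*\|\le\tfrac12\|x-x^*\|. \tag{1}$$

The *spectrum* of a bounded function is the support of its distributional Fourier transform, normalized so that $e^{i\langle\omega,x\rangle}$ has frequency $\omega$. A **ripple** at scale $\ell$ is a bounded continuous real function $\epsilon$ with spectrum in
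$$\{\omega:\ \sqrt d/\ell\le\|\omega\|\le4\sqrt d/\ell\}. \tag{2}$$
We measure its amplitude by $\|\epsilon\|_\infty$ or by the local root mean square
$$[\epsilon]=\sup_x\big(\mathbb E\,\epsilon(x+\ell u)^2\big)^{1/2}\le\|\epsilon\|_\infty .$$
A ripple is **aligned** with an orthonormal frame $\Xi=(\xi_1,\dots,\xi_d)$ if every frequency in its spectrum satisfies $1/\ell\le|\langle\omega,\xi_i\rangle|\le4/\ell$ for all $i$. This condition implies (2).

An algorithm knows $d,a,\ell,\delta$ and a bound on $\|x^*\|$. It evaluates $F$ exactly at no more than $N$ adaptively chosen points of $\mathbb R^d$ and returns $\hat x$. Its *error* is $\phi(\hat x)-\phi(x^*)$, and it *succeeds* if the error is at most $\delta$.

Two gradient estimators serve as references. Standard ES, in antithetic form, uses
$$\hat g(x)=\frac{F(x+\sigma u)-F(x-\sigma u)}{2\sigma}\,u. \tag{3}$$
DGS-ES uses
$$\widetilde\nabla^M_{\sigma,\Xi}[F](x)=\frac1\sigma\sum_{i=1}^d Q_M\big[vF(x+\sigma v\xi_i)\big]\,\xi_i, \tag{4}$$
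where $Q_M$ is the $M$-node GH rule for $v\sim\mathcal N(0,1)$.

## 3 New lower bounds: hiding the global structure in a ripple

We construct the ripples in §3.1 and state the lower bounds in §3.2. The proofs are in Appendices A–C.

***Key idea:*** *Write a trigonometric polynomial as a quadratic form in a product vector. Its values at $N$ points depend only on a matrix of rank at most $N$. Such a matrix has an exponentially small low-frequency part, which a convergent series of corrections removes without changing the $N$ values.*

### 3.1 The interpolating ripples

For $y,z\in\mathbb R^d$, define the unit vectors
$$q(y)=\bigotimes_{j=1}^d\frac1{\sqrt2}\binom1{e^{iy_j}},\qquad w(y,z)=q(y)\otimes q(z).$$
A Hermitian matrix $W$ of order $4^d$ defines the real trigonometric polynomial
$$\Psi_W(y,z)=w(y,z)^*\,W\,w(y,z),\qquad |\Psi_W|\le\|W\|.$$
Let
$$\Sigma_0=I_2,\quad\Sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\Sigma_2=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\quad\Sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
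Their quadratic forms at $(1,e^{it})/\sqrt2$ are $1$, $\cos t$, $\sin t$ and $0$. Put $\Sigma_\alpha=\bigotimes_j\Sigma_{\alpha_j}$ for $\alpha\in\{0,1,2,3\}^d$. Every Hermitian $W$ has a unique expansion $W=\sum_\alpha W_\alpha\otimes\Sigma_\alpha$ with Hermitian $W_\alpha$. Its terms are orthogonal in the Hilbert–Schmidt (HS) inner product.

Let $\mathcal A$ be the set of $\alpha\in\{0,1,2\}^d$ with fewer than $d/9$ nonzero entries, and define the real linear space
$$\mathcal T=\{T\text{ Hermitian}:\ T_\alpha=0\text{ for all }\alpha\in\mathcal A\}.$$
For $T\in\mathcal T$, the polynomial $\Psi_T$ is a combination of waves $e^{i\langle k',y\rangle+i\langle k,z\rangle}$ with $k,k'\in\{-1,0,1\}^d$ and $\sqrt d/3\le\|k\|\le\sqrt d$. Set
$$\nu=\frac{15}{4\ell},\qquad\mathcal B=\Big[-\frac1{4\ell},\frac1{4\ell}\Big]^d .$$
For these $k$, the triangle inequality shows that
$$\nu k+\mathcal B\ \text{ is contained in the shell (2).} \tag{5}$$
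In particular, $x\mapsto\Psi_T(x/h,\nu x)$ is a ripple whenever $h\ge4\ell$.

**Lemma 1 (Interpolation).** *Let $N\le2^{d/3}$. For any $N$ points $(y_t,z_t)$ and any Hermitian $S$ with $\|S\|\le1$, there is $T\in\mathcal T$ such that*
$$\Psi_T(y_t,z_t)=\Psi_S(y_t,z_t)\ \text{ for all }t,\qquad\|T\|\le3,\qquad\|T\|_{\rm HS}\le2\sqrt N .$$

The operator norm bound lets a bounded ripple equal $1$ at every query of a deterministic algorithm. The HS bound limits what a randomized algorithm can learn.

### 3.2 The lower bounds

**Theorem 1 (Randomized algorithms).** *Let $\delta\ge d\ell^2$. Suppose an algorithm with $N$ evaluations succeeds with probability greater than $3/4$ for every $\phi\in\mathcal F$ with $\|x^*\|\le5\sqrt\delta$ and every ripple with $[\epsilon]\le a$. Then*
$$N\ge\min\Big\{c\,\frac{a^2d^2}{\delta^2},\ 2^{d/3}\Big\}.$$
*If success is required only for ripples with $\|\epsilon\|_\infty\le a$, the same bound holds with the first term divided by $d\log d$.*

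**Theorem 2 (Deterministic algorithms).** *Consider any deterministic algorithm with $1\le N\le2^{d/3}$ evaluations.*

*(a) If $a\ge16\ell^2$, its error is at least $ca$ for some $\phi\in\mathcal F$ with $\|x^*\|\le\sqrt a$ and some ripple with $\|\epsilon\|_\infty\le a$.*

*(b) If $a\ge Cd^2\ell^2$, its error is at least $cad/\log(2N)$ for some $\phi\in\mathcal F$ with $\|x^*\|\le\sqrt{ad}$ and some ripple with $\|\epsilon\|_\infty\le a$.*

Theorem 2 covers every deterministic rule for adapting the radius, frame, nodes and learning rate of DGS-ES. Theorem 1 also covers every random perturbation of them. It further bounds the cost of any nonlocal gradient that recovers $\nabla\phi$.

**Corollary 1.** *Let $\eta\ge\sqrt d\,\ell$. Suppose a procedure with $n$ evaluations returns a vector $\hat g(x)$ with $\mathbb E\|\hat g(x)-\nabla\phi(x)\|^2\le\eta^2$, for all $x$, all $\phi\in\mathcal F$ and all ripples with $[\epsilon]\le a$. Then $n\ge c\min\{a^2d^2/\eta^4,\,2^{d/3}\}$.*

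*Proof.* Put $\delta=64\eta^2$ and suppose $\|x^*\|\le5\sqrt\delta=40\eta$. Iterate $x_{t+1}=x_t-\hat g(x_t)$ from $x_0=0$. By (1), $(\mathbb E\|x_6-x^*\|^2)^{1/2}\le40\eta/64+2\eta\le3\eta$. By (1) and Markov's inequality, $x_6$ fails with probability at most $27/256$. Now apply Theorem 1 with $N=6n$. $\square$

## 4 Comparison with standard ES and DGS-ES

The following upper bounds show how sharp the theorems are. Their proofs use standard arguments and are in Appendix D.

**Proposition 1 (Standard ES).** *Let $\delta\ge Cd\ell^2$ and $ad/\delta\le2^d$. With a suitable schedule of radii and learning rates, gradient descent with the estimator (3) succeeds with probability at least $9/10$ for all $\phi\in\mathcal F$ with $\|x^*\|\le R$ and all ripples with $[\epsilon]\le a$. It uses at most*
$$C\big(a^2d^2/\delta^2+d^2\log(2+R^2/\delta)\big)$$
*evaluations.*

**Proposition 2 (DGS-ES).** *Let $\phi\in\mathcal F$ with $\|x^*\|\le R$, and let $\epsilon$ be a ripple with $\|\epsilon\|_\infty\le a$. Put $K=\log(e+a/\ell^2)$. Gradient descent with the estimator (4), learning rate $1$ and $x_0=0$ satisfies*
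$$\phi(x_t)-\phi(x^*)\le\tfrac34\big(2^{-t}R+3\sigma\sqrt d\big)^2$$
*in each of the following cases:*

*(a) $M=2$ and $\sigma=\sqrt a$;*

*(b) $\epsilon$ is aligned with $\Xi$, $\sigma=4\ell\sqrt K$ and $M\ge768K+1$.*

Part (a) reaches error $O(ad)$ with $O(d\log(2+R^2/a))$ evaluations. Under the hypotheses of Theorem 2(b), no deterministic method improves this error by more than a factor $O(\log(2N))$.

Table 1 collects the consequences in a common parameter range.

| Ripples | Algorithms | Evaluations |
|---|---|---|
| aligned with $\Xi$, uniformly bounded by $a$ | DGS-ES | $O(dK\log(a/\delta))$ |
| all, uniformly bounded by $a$ | best deterministic | more than $2^{d/3}$ |
| all, uniformly bounded by $a$ | best randomized | between $ca^2d/(\delta^2\log d)$ and $Ca^2d^2/\delta^2$ |
| all, $[\epsilon]\le a$ | best randomized | $\Theta(a^2d^2/\delta^2)$, attained by standard ES |

*Table 1. Cost of accuracy $\delta$ when $R=\sqrt a$, $Cd\ell^2\le\delta\le ca$ and $(ad/\delta)^2\le2^{d/3}$. The first row also requires $\delta\ge Cd\ell^2K$.*

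For example, take $a=1$, $\ell=d^{-2}$ and $\delta=1/d$. Aligned bounded ripples cost $O(d\log^2d)$ evaluations. General ripples with $[\epsilon]\le1$ cost $\Theta(d^4)$ evaluations with randomization and exponentially many without it.

## 5 Conclusion and discussion

On band-limited ripples, the exponential advantage of GH quadrature over MC depends on structure such as alignment. In the range of Table 1, knowing only the wavelengths and the root-mean-square amplitude allows no method to beat standard ES by more than a constant factor. Deterministic methods, including any that use sparse grids or fixed quasi-Monte Carlo points, have exponential cost.

**Limitations.** (1) *Worst-case losses.* Each fast wave in our construction involves at least $d/9$ coordinates. The bounds do not contradict the experiments of [1] on structured benchmarks. (2) *The objective.* As in [2], the goal is to minimize $\phi$ rather than $F$. The upper bounds are proved for condition number $3$, while the lower bounds hold for any class containing $\mathcal F$. (3) *Uniform amplitude.* For randomized algorithms and uniformly bounded ripples, the power of $a/\delta$ is sharp, but a gap of $d\log d$ remains.

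**Future work.** We have not optimized the shell ratio $4$ or the exponent $d/3$. It would be interesting to know whether every fixed ratio greater than $1$ gives the same complexity, and which assumptions weaker than alignment restore a logarithmic cost.

## Appendix

### A. Proof of the interpolation lemma in §3.1

We first count the low-frequency indices:
$$|\mathcal A|=\sum_{j<d/9}\binom dj2^j\le16^{d/9}\sum_{j=0}^d\binom dj8^{-j}=16^{d/9}(9/8)^d .$$
Consequently, for $d\ge20$,
$$N\,2^{-d}|\mathcal A|\le\big(2^{-2/9}\cdot9/8\big)^d\le0.965^d\le\tfrac12. \tag{6}$$

Let $\mathcal LW=\sum_{\alpha\in\mathcal A}W_\alpha\otimes\Sigma_\alpha$. This is the HS-orthogonal projection with kernel $\mathcal T$. If $W$ is Hermitian of rank at most $N$, then every unit vector $p$ satisfies
$$|p^*W_\alpha p|=2^{-d}\big|\operatorname{tr}\big(W(pp^*\otimes\Sigma_\alpha)\big)\big|\le2^{-d}N\|W\|.$$
Thus $\|W_\alpha\|\le2^{-d}N\|W\|$. Summing over $\mathcal A$ and using (6) gives
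$$\|\mathcal LW\|\le\tfrac12\|W\|. \tag{7}$$

Let $P$ be the orthogonal projection onto the span of the vectors $w(y_t,z_t)$. Hermitian matrices with $W=PWP$ form a linear space, and all have rank at most $N$. By (7), the map $W\mapsto P(\mathcal LW)P$ has norm at most $\frac12$ on this space. The Neumann series therefore gives $W=PWP$ with
$$W-P(\mathcal LW)P=PSP,\qquad\|W\|\le2 .$$
Put $T=W-\mathcal LW\in\mathcal T$. Then $PTP=PSP$, which is the interpolation property. Moreover, $\|T\|\le3$ by (7), and $\|T\|_{\rm HS}\le\|W\|_{\rm HS}\le2\sqrt N$. $\square$

### B. Proof of Theorem 1

Put $h=10\sqrt{\delta/d}$, so that $h\ge4\ell$. Let $\theta$ be uniform on $\{\pm1\}^d$. Independently, let $H$ be a standard Gaussian element of $\mathcal T$ with the HS inner product. For a number $a_0>0$ chosen below, define
$$\phi_\theta(x)=\tfrac12\|x\|^2+\frac{h^2}2\sum_{i=1}^d\theta_i\sin(x_i/h),\qquad\epsilon(x)=a_0\Psi_H(x/h,\nu x).$$
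Then $\epsilon$ is a ripple and $\phi_\theta\in\mathcal F$. Each coordinate of the minimizer is at most $h/2$ in absolute value, so $\|x^*\|\le5\sqrt\delta$.

#### B.1 The amplitude of the ripple

Let $U$ be a trigonometric polynomial of degree at most one in each of $2d$ variables, with values in a normed space. In each variable, $U'(t)=\frac12[U(t+\pi/2)-U(t-\pi/2)]$, so every partial derivative is bounded by $\sup\|U\|$. Take the uniform grid with $13d$ points per variable. Since $2d\cdot\pi/(13d)<\frac12$,
$$\sup\|U\|\le2\max_{\rm grid}\|U\|. \tag{8}$$

Each value $\Psi_H(y,z)=\langle H,ww^*\rangle_{\rm HS}$ is a centered Gaussian of variance at most $1$. A union bound over the $(13d)^{2d}$ grid points and (8) give
$$\mathbb P\big(\|\epsilon\|_\infty>Ca_0\sqrt{d\log d}\,\big)\le\tfrac1{28}. \tag{9}$$

For the root mean square, fix $(y,z)$ and write $w_u=w(y+\ell u/h,\,z+\nu\ell u)$. Let $A$ map a Hermitian matrix $W$ to the function $u\mapsto w_u^*Ww_u$ in $L^2(\mathcal N(0,I_d))$. The operator $AA^*$ has kernel $|w_u^*w_{u'}|^2$. Also $|q(z)^*q(z')|^2=\prod_j\cos^2((z_j-z_j')/2)$. Bounding the operator norm of $AA^*$ by its HS norm, we get
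$$\|A\|^4\le\mathbb E|w_u^*w_{u'}|^4\le\mathbb E\prod_{j=1}^d\cos^2\frac{\nu\ell(u_j-u_j')}2=\Big(\frac{1+e^{-\nu^2\ell^2}}2\Big)^d\le\Big(\frac9{16}\Big)^d .$$
Since $\mathbb E\|AH\|^2\le1$, Gaussian concentration yields $\mathbb P(\|AH\|>2)\le\exp(-\frac12(4/3)^d)$.

As a function of $(y,z)$, the element $AH$ is a trigonometric polynomial to which (8) applies. Hence, for large $d$,
$$\mathbb P\big([\epsilon]>4a_0\big)\le(13d)^{2d}\exp\big(-\tfrac12(4/3)^d\big)\le\tfrac1{28}. \tag{10}$$

Choose $a_0=a/4$ for the first claim of the theorem and $a_0=a/(C\sqrt{d\log d})$ for the second. In both cases the ripple satisfies the amplitude bound with probability at least $27/28$. It remains to derive a contradiction from
$$N\le\min\{a_0^2/(16h^4),\ 2^{d/3}\}. \tag{11}$$

#### B.2 The information in adaptive evaluations

Fix the internal randomness of the algorithm, an index $i$, and the signs $\theta_j$ for $j\ne i$. We compare the laws of the observations under $\theta_i=1$ and $\theta_i=-1$.

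Let $x_t$ be the $t$-th query. Let $Z_t$ be the orthogonal projection onto $\mathcal T$ of $ww^*$, evaluated at $(x_t/h,\nu x_t)$. The observation is
$$o_t=\phi_\theta(x_t)+a_0\langle H,Z_t\rangle_{\rm HS}.$$
Write $Z_t=\sum_{j<t}c_{tj}Z_j+Z_t^\perp$, where $Z_t^\perp$ is orthogonal to $Z_1,\dots,Z_{t-1}$ and the coefficients depend only on $x_1,\dots,x_t$. Given the past, the component of $H$ orthogonal to $Z_1,\dots,Z_{t-1}$ is still standard Gaussian. So $o_t$ is conditionally Gaussian, with variance $a_0^2\|Z_t^\perp\|_{\rm HS}^2$ and mean
$$\phi_\theta(x_t)+\sum_{j<t}c_{tj}\big(o_j-\phi_\theta(x_j)\big).$$

Now fix a complete run. Let $S$ have $\Sigma_2$ in the tensor factor of $y_i$ and identities elsewhere, so that $\|S\|=1$ and $\Psi_S=\sin y_i$. Lemma 1 gives $T\in\mathcal T$ with $\|T\|_{\rm HS}\le2\sqrt N$ and
$$\langle T,Z_t\rangle_{\rm HS}=\sin(x_{t,i}/h)\quad\text{for all }t .$$
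The two conditional means at step $t$ therefore differ by $h^2\langle T,Z_t^\perp\rangle_{\rm HS}$. In particular, the two conditional laws coincide when $Z_t^\perp=0$. By Bessel's inequality and (11), the conditional Kullback–Leibler divergences along the run sum to
$$\frac{h^4}{2a_0^2}\sum_{t:\,Z_t^\perp\ne0}\frac{\langle T,Z_t^\perp\rangle_{\rm HS}^2}{\|Z_t^\perp\|_{\rm HS}^2}\le\frac{2Nh^4}{a_0^2}\le\frac18 .$$

The matrix $T$ depends on the run, but this bound does not. By the chain rule, the divergence between the two laws is at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. Averaging over the quantities we fixed gives
$$\mathbb P(\theta_i\hat x_i\ge0)\ge\tfrac12\big(1-\tfrac14\big)=\tfrac38. \tag{12}$$

#### B.3 The optimization error

Let $J$ count the indices with $\theta_i\hat x_i\ge0$. By (12) and $J\le d$, we have $\mathbb P(J\ge d/8)\ge2/7$. The function $t+\frac12\cos t$ is increasing, so each counted index satisfies
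$$\theta_i\,\partial_i\phi_\theta(\hat x)=|\hat x_i|+\tfrac h2\cos(\hat x_i/h)\ge h/2 .$$
When $J\ge d/8$, (1) shows that the error is at least $h^2d/96>\delta$.

Thus, with probability at least $\frac27-\frac1{28}=\frac14$, the ripple satisfies the amplitude bound and the algorithm fails. This contradicts the assumed success probability, so (11) is false. $\square$

### C. Proof of Theorem 2

Replacing $F(x)$ by $F(\sqrt a\,x)/a$ and $\ell$ by $\ell/\sqrt a$, we may assume $a=1$. Run the algorithm on $\frac12\|x\|^2$. Let $X$ be its set of queries, which we may take to be nonempty, and let $\hat x$ be its output.

Apply Lemma 1 with $S=I$ to the points $(0,\nu x)$, $x\in X$. The function $g(x)=\Psi_T(0,\nu x)$ equals $1$ on $X$ and is bounded by $3$.

Suppose that $p$ and $s$ are real functions satisfying
$$p=s\text{ on }X,\qquad\|\nabla^2p\|\le3,\qquad\|s\|_\infty\le4,\qquad s\text{ has spectrum in }\mathcal B. \tag{13}$$
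Define
$$\phi_\pm=\tfrac12\|x\|^2\pm p/12,\qquad\epsilon_\pm=\mp sg/12 .$$
Then $\phi_\pm\in\mathcal F$, and by (5) the functions $\epsilon_\pm$ are ripples bounded by $1$. Both losses agree with $\frac12\|x\|^2$ on $X$, so the algorithm returns $\hat x$ on both. For one of the signs, $\|\nabla\phi_\pm(\hat x)\|\ge\|\nabla p(\hat x)\|/12$. For that sign, (1) and $\nabla\phi_\pm(x^*)=0$ give
$$\text{error}\ge\|\nabla p(\hat x)\|^2/432,\qquad\|x^*\|\le\sup\|\nabla p\|/12. \tag{14}$$

**Part (a).** Since $\ell\le\frac14$, the choice $p(x)=s(x)=\sin(x_1-\hat x_1)$ satisfies (13). The claim follows from (14).

**Part (b).** Let $\beta=\sqrt{d/(4\log(2N))}$, so that $\beta\le\sqrt d$. If $\beta<3$, part (a) suffices. Assume $\beta\ge3$.

*Step 1: a steep function that is small on $X$.* For $b$ uniform on the sphere of radius $\beta$ and any unit vector $\xi$,
$$\mathbb P(|\langle b,\xi\rangle|>1)\le2e^{-d/(2\beta^2)}=1/(2N^2).$$
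By a union bound over pairs in $X$, some such $b$ makes $\langle b,\cdot\rangle$ a $1$-Lipschitz function on $X$. Extend it from $X$ to a bounded $1$-Lipschitz function $\Gamma_0$ on $\mathbb R^d$.

The Lasry–Lions theorem [11] states that, for bounded uniformly continuous $\Gamma_0$, the function
$$x\mapsto\sup_z\inf_y\big\{\Gamma_0(y)+\tfrac12\|z-y\|^2-\|z-x\|^2\big\}$$
has a $2$-Lipschitz gradient. In our case this function is also $1$-Lipschitz. Taking $z=x$ or $y=x$ shows that it lies between $\Gamma_0-\frac12$ and $\Gamma_0$. Mollify it at radius $\frac12$ to obtain a smooth $\Gamma$, and put $f(x)=\langle b,x\rangle-\Gamma(x)$. Then
$$|f|\le1\text{ on }X,\qquad\|\nabla f-b\|\le1,\qquad\|\nabla^2f\|\le2 .$$

*Step 2: truncation and band-limiting.* Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-3,3]$ and $|\chi|\le4$, and put $m(t)=t-\chi(t)$. Fix a smooth $\psi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

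Let $Y$ have independent coordinates with density proportional to $t^{-4}\sin^4(t/(16\ell))$. They have mean zero and variance $C\ell^2$, and the characteristic function of $Y$ is supported in $\mathcal B$. Define
$$s(x)=\mathbb E\,\chi(f(x+Y)),\qquad r(x)=\mathbb E\,m(f(x+Y)),$$
$$p(x)=\mathbb E f(x+Y)-\psi(f(x))\,r(x).$$
Then $\|s\|_\infty\le4$, the spectrum of $s$ lies in $\mathcal B$, and $p=s$ on $X$.

*Step 3: derivative bounds.* Suppose $|f(x)|\le2$. The function $m$ vanishes on $[-3,3]$ and has bounded first and second derivatives, so
$$|m(t)|+|m'(t)|+|m''(t)|\le C(t-f(x))^2\quad\text{for all }t.$$
Moreover,
$$\mathbb E(f(x+Y)-f(x))^2\le2\,\mathbb E\langle b,Y\rangle^2+2\,\mathbb E\|Y\|^2\le Cd\ell^2 .$$
Since $\|\nabla f\|\le2\sqrt d$, the chain rule gives, for $j=0,1,2$,
$$\|\nabla^jr(x)\|\le Cd^{1+j/2}\ell^2,\qquad\|\nabla^j(\psi\circ f)(x)\|\le Cd^{j/2}.$$

The product $(\psi\circ f)\,r$ vanishes where $|f|>2$. Its gradient and Hessian are therefore bounded everywhere by $Cd^2\ell^2$, which is at most $\frac12$ under the hypothesis of (b). Hence $\|\nabla^2p\|\le3$ and $\|\nabla p-b\|\le\frac32$.

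This proves (13), with $\|\nabla p(\hat x)\|\ge\beta/2$ and $\sup\|\nabla p\|\le2\sqrt d$. The claim follows from (14). $\square$

### D. Proofs of the upper bounds in §4

#### D.1 Smoothing of high frequencies

The following auxiliary estimate uses the Phragmén–Lindelöf method familiar from heat kernel bounds [12].

**Lemma 2.** *Let $G$ be bounded and continuous on $\mathbb R^n$, with compact spectrum in $\{\|\omega\|\ge\sqrt n/\ell\}$ and $\|G_\ell\|_\infty\le a$. For $\sigma\ge4\ell$ and all $x$,*
$$\|\nabla G_\sigma(x)\|\le\frac{2a}\sigma\,e^{-n\sigma^2/(8\ell^2)}.$$

*Proof.* The function $U=G_{\sigma/2}$ is bounded by $a$. For $\operatorname{Re}\zeta>0$, define the holomorphic function
$$\Phi(\zeta)=(2\pi\zeta)^{-n/2}\int e^{-\|y\|^2/(2\zeta)}U(x+y)\,dy .$$
Taking absolute values gives $|\Phi(\zeta)|\le a(|\zeta|/\operatorname{Re}\zeta)^{n/2}$.

Fix $0<\Omega<\sqrt n/\ell$. Up to a constant, $\Phi(\zeta)$ is the pairing of $\widehat U$ with $e^{i\langle\omega,x\rangle-\zeta\|\omega\|^2/2}$. The distribution $\widehat U$ has finite order and compact support in $\{\|\omega\|>\Omega\}$. Hence $\zeta^{-n/2}e^{\Omega^2\zeta/2}\Phi(\zeta)$ grows at most polynomially on $\operatorname{Re}\zeta\ge\ell^2$. On the boundary line it is bounded by $a\ell^{-n}e^{n/2}$, and the Phragmén–Lindelöf principle extends this bound to the half-plane.

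Let $\Omega$ increase to $\sqrt n/\ell$, and put $\rho=\sigma^2/(2\ell^2)\ge8$. Then
$$|\Phi(\sigma^2/2)|\le a\,e^{-n(\rho-1-\log\rho)/2}\le a\,e^{-n\rho/4}.$$
This bounds, uniformly in $x$, the smoothing of $G$ with variance $3\sigma^2/4$. Differentiating the remaining Gaussian, of variance $\sigma^2/4$, costs a factor of at most $2/\sigma$. $\square$

#### D.2 Proof of Proposition 1

All radii used below satisfy $\sigma^2\ge\delta/(256d)\ge16\ell^2$. The mean of (3) is $\nabla\phi_\sigma+\nabla\epsilon_\sigma$. Since $\|\epsilon_\ell\|_\infty\le[\epsilon]\le a$ and $a/\sigma^2\le256\cdot2^d$, Lemma 2 gives
$$\|\mathbb E\hat g-\nabla\phi\|\le\tfrac12\sigma\sqrt d+\frac{2a}\sigma e^{-2d}\le\sigma\sqrt d .$$

The standard Gaussian density multiplied by $\|u\|^2$ is at most $Cd$ times the density of $\mathcal N(0,(1+1/d)I_d)$. Also, $\sup_x\mathbb E\,\epsilon(x+\sigma u)^2$ is nonincreasing in $\sigma$. Hence $\mathbb E[\epsilon(x\pm\sigma u)^2\|u\|^2]\le Cda^2$. The difference quotient of $\phi$ in (3) is within $\frac\sigma4\|u\|^2$ of $\langle\nabla\phi(x),u\rangle$. Thus, for an absolute constant $C_1\ge1$,
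$$\mathbb E\|\hat g(x)\|^2\le C_1\big(d\|x-x^*\|^2+V\big),\qquad V=\sigma^2d^3+da^2/\sigma^2 .$$

Let $x_{t+1}=x_t-\lambda\hat g(x_t)$ with $\lambda\le1/(4C_1d)$, and put $D_t=\mathbb E\|x_t-x^*\|^2$. Expand the square and use
$$\langle\nabla\phi(x),x-x^*\rangle\ge\tfrac12\|x-x^*\|^2,\qquad2\sigma\sqrt d\,\|x-x^*\|\le\tfrac14\|x-x^*\|^2+4d\sigma^2 .$$
This gives
$$D_{t+1}\le(1-\lambda/2)D_t+4\lambda d\sigma^2+C_1\lambda^2V .$$

For a target $\Delta\ge\delta/8$, choose
$$\sigma^2=\frac\Delta{32d},\qquad\lambda=\min\Big\{\frac1{4C_1d},\frac\Delta{8C_1V}\Big\}.$$
Then $\lceil3/\lambda\rceil$ steps reduce a mean squared distance of at most $2\Delta$ to at most $\Delta$. This stage costs at most $C(d^2+a^2d^2/\Delta^2)$ evaluations.

Start at $x_0=0$ and run the stages $\Delta=2^k\delta/8$ for $k=\lceil\log_2(1+8R^2/\delta)\rceil,\dots,0$. Their costs sum to the stated bound. By (1), the final expected error is at most $3\delta/32$, and Markov's inequality completes the proof. $\square$

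#### D.3 Proof of Proposition 2

It suffices to show that each component of (4) in the frame $\Xi$ differs from the corresponding component of $\nabla\phi$ by at most $3\sigma/2$. Indeed, (1) then gives $\|x_{t+1}-x^*\|\le\frac12\|x_t-x^*\|+\frac32\sigma\sqrt d$, from which the claim follows.

The rule $Q_M$ has positive weights, is exact through degree $2M-1$, and satisfies $Q_M[v^{2M}]\le\mathbb E v^{2M}=(2M-1)!!$. For $M\ge2$, the error contributed by $\phi$ is therefore at most $\frac\sigma4Q_M[|v|^3]\le\frac{\sqrt3}4\sigma$. It remains to bound the contribution of $\epsilon$ by $\sigma$.

In case (a), this contribution is at most $a/\sigma=\sigma$.

In case (b), the cross section $G(y)=\epsilon(x+y\xi_i)$ has spectrum in $\{1/\ell\le|\omega|\le4/\ell\}$. Lemma 2 with $n=1$ gives
$$\sigma^{-1}\big|\mathbb E[vG(\sigma v)]\big|\le\frac{2a}\sigma e^{-2K}.$$
Put $\Theta=4\sigma/\ell=16\sqrt K$, so that $M-1\ge3\Theta^2$. By Bernstein's inequality, the $j$-th derivative of $v\mapsto G(\sigma v)$ is bounded by $a\Theta^j$. Subtracting its Taylor polynomial of degree $2M-2$ bounds the quadrature error by
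$$\frac{2a}\sigma\,\frac{\Theta^{2M-1}(2M-1)!!}{(2M-1)!}=\frac{2a}\sigma\,\Theta\,\frac{(\Theta^2/2)^{M-1}}{(M-1)!}\le\frac{2a}\sigma\,\Theta\,2^{-3\Theta^2}\le\frac{2a}\sigma e^{-2K}.$$
The total contribution of $\epsilon$ is at most $4ae^{-2K}/\sigma\le4\ell^2/\sigma\le\sigma$. $\square$
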